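# Energy-Efficient Scheduling: A Short Proof of the Classification

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A machine that has finished its share of the work keeps drawing power until the other machines finish theirs. An energy-minimal schedule must therefore balance the use of economical machines against the time for which the whole system stays on. Agrawal and Rao [1] study this problem for $n$ independent jobs on $m$ machines, each with a fixed speed, working power and idle power. Their main result is a classification into four cases, which this paper proves in the following form.

**Theorem 1.1.** *Suppose that no machine has idle power greater than its working power.*

1. *Identical speeds, divisible jobs: an energy-minimal distribution of the work can be found in $O(m)$ time (Sections 4 and 5.1).*
2. *Identical speeds, non-divisible jobs: the problem is NP-hard. A schedule using at most $4/3$ times the minimum energy can be found in $O(n+m^2\log m)$ time (Section 5.2).*
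3. *Different speeds, divisible jobs: an energy-minimal distribution of the work can be found in $O(m)$ time (Sections 4 and 5.1).*
4. *Different speeds, non-divisible jobs: the problem is NP-hard. A schedule using at most $1.575<1+\sqrt3/3$ times the minimum energy can be found in $O((n+m^2)\log n\,\log 2Q)$ time, where $Q$ is the total speed divided by the smallest speed (Section 5.2).*

Cases 1 and 3 follow from a single identity, which takes the place of the twelve numbered statements in [1, Section 4]. Cases 2 and 4 share one principle: for every $k$, give the $k$ most economical machines at least as much work as an optimal schedule gives them. No approximation theorem is invoked. The only outside theorems used are linear-time selection and the NP-completeness of Partition.

The statement differs from [1] in three respects.

- The machine order prescribed in [1] for different speeds is not always optimal, and is corrected here.
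- The approximation algorithms of [1] can exceed their stated ratios, so we attain those ratios with other algorithms. The finer bounds in [1], which compare with an "ideal" energy rather than the minimum, hold for no algorithm. Section 6 gives counterexamples for this point and the previous one.
- The approximation algorithms of [1] are described as taking $O(m)$ time, although they read and sort all $n$ jobs. Our times count all operations. They are linear or nearly linear in $n$, but not linear in $m$.

Section 2 credits earlier work and Section 3 fixes the model. Section 4 determines which machines should work. Section 5 contains the algorithms, and Section 6 explains the corrections.

## 2 Related Work

Agrawal and Rao treat divisible jobs by comparing working sets one machine at a time, separately for identical and different speeds [1]. For non-divisible jobs they appeal to the analyses of longest-processing-time scheduling by Graham [2], Gonzalez *et al.* [3] and Kovács [4]. Dupty *et al.* study the same model under a makespan limit, using first-fit decreasing with the machines in order of efficiency [5]. Our Algorithm 2 shares that outline, and adds an overflow rule and an exchange step.

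The divisible problem is a fractional program. Converting a ratio into a one-parameter equation is a standard device, associated with Dinkelbach [6]. Hansen *et al.* optimize a ratio of linear functions of 0–1 variables, with positive denominator, in linear time [7]. The threshold rule and the median search below belong to this tradition. Our identity is the corresponding duality certificate. It applies directly to all schedules, so no preliminary proof of equal working times is needed.

Guessing the makespan and allowing machines to overflow is the dual approximation method of Hochbaum and Shmoys [8]. They approach the ratio $3/2$ for makespan alone by singling out jobs larger than half a machine's capacity, and we borrow that distinction. Singling out jobs larger than a third of the makespan goes back to Graham [2].

For general assignment costs, Shmoys and Tardos preserve the cost while at most doubling the makespan [9], which is too weak for Theorem 1.1. Lee *et al.* [10], Kononov *et al.* [11] and Li [12] study assignment costs on identical machines. Li rounds jobs into classes and places small jobs so as to maximize prefix sums, so the use of prefix sums is not new either. What we add is an elementary proof of the classification, including the exchange step that handles different speeds. We do not claim that the ratios are the best achievable.

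## 3 System Model

Machine $i$ has speed $v_i>0$, working power $\mu_i$ and idle power $\gamma_i\ge0$. The jobs have positive weights $p_1\ge\dots\ge p_n$, with sum $W$. A machine given work $w_i$, called its *load*, is busy for time $\tau_i=w_i/v_i$. Table 1 lists the remaining notation.

| Symbol | Meaning |
|---|---|
| $T=\max_i\tau_i$ | Makespan |
| $\Gamma=\sum_i\gamma_i$ | Total idle power |
| $a_i=(\mu_i-\gamma_i)/v_i$ | Extra energy per unit of work on machine $i$ |
| $W_k=w_1+\dots+w_k$ | Load of the *prefix* $\{1,\dots,k\}$ |
| $E^*,\ T^*,\ W_k^*$ | Energy, makespan and prefix loads of a fixed energy-minimal schedule |

*Table 1: Notation*

We use the following conventions.

1. Divisible jobs may be split arbitrarily and the pieces run in parallel. A non-divisible job goes to one machine.
2. Every machine stays on until time $T$.
3. Machines are numbered so that $a_1\le\dots\le a_m$. The input need not be sorted.
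4. Running times count arithmetic operations and comparisons.

The energy of a schedule is

$$E=\sum_i\big[\mu_i\tau_i+\gamma_i(T-\tau_i)\big]=\Gamma T+\sum_i a_iw_i. \tag{3.1}$$

The hypothesis $\gamma_i\le\mu_i$ is used only to obtain $\Gamma T^*\le E^*$. The results for divisible jobs do not need it.

## 4 Precedence of Machines

Identical and different speeds can be treated together. Write $x^+=\max(x,0)$ and

$$f(x)=\sum_i v_i(x-a_i)^+.$$

On $[a_1,\infty)$ this function increases continuously and strictly from $0$ to $\infty$. Hence there is exactly one $\lambda\ge a_1$ with $f(\lambda)=\Gamma$.

**Theorem 4.1.** *Every schedule has $E\ge\lambda W$. Equality holds exactly when the machines with $a_i<\lambda$ work throughout and those with $a_i>\lambda$ do no work. For divisible jobs it is therefore optimal to run the machines of*

$$\mathcal R=\{i:a_i\le\lambda\}=\{1,\dots,r\}$$

*for the common time $W/(v_1+\dots+v_r)$.*

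*Proof.* Substituting $\Gamma=f(\lambda)$ and $w_i=v_i\tau_i$ in (3.1), and subtracting $\lambda W=\lambda\sum_i v_i\tau_i$, gives

$$E-\lambda W=\sum_{a_i<\lambda}v_i(\lambda-a_i)(T-\tau_i)+\sum_{a_i>\lambda}v_i(a_i-\lambda)\tau_i.$$

Every term is non-negative, and all terms vanish exactly under the stated conditions. QED.

For unit speeds, this gives work $W/r$ to each of the $r$ machines with smallest $\mu_i-\gamma_i$. The test used in [1] for enlarging the working set also follows. Machine $k+1$ belongs to $\mathcal R$ exactly when $f(a_{k+1})\le\Gamma$, that is, when

$$a_{k+1}\le\frac{\Gamma+\sum_{i\le k}(\mu_i-\gamma_i)}{\sum_{i\le k}v_i}.$$

In case of equality, including that machine leaves the energy unchanged.

For non-divisible jobs we use a second form of (3.1), obtained by summation by parts:

$$E=\Gamma T+a_mW-\sum_{k<m}(a_{k+1}-a_k)W_k. \tag{4.1}$$

As $a_{k+1}\ge a_k$, it has the following consequence.

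**Corollary 4.2.** *A schedule of makespan $T$ with $W_k\ge W_k^*$ for every $k$ has $E\le E^*+\Gamma(T-T^*)$.*

## 5 Algorithms and Complexity

### 5.1 Divisible Jobs

It remains to find $\mathcal R$ without sorting. We use the fact that an element of any given rank among $N$ numbers can be selected in $O(N)$ time [13].

**Proposition 5.1.** *Given $W$, the loads of Theorem 4.1 can be computed in $O(m)$ time.*

*Proof.* Keep a set $U$ of undecided machines, initially all of them, together with the sums $V=\sum v_i$ and $D=\sum a_iv_i$ over the machines accepted so far. Let $a$ be a median element of the $a_i$ with $i\in U$. Accepted machines will have $a_i<a$ and rejected ones $a_i>a$, so

$$f(a)=aV-D+\sum_{i\in U}v_i(a-a_i)^+.$$

If $f(a)\le\Gamma$, accept every $i\in U$ with $a_i\le a$. Otherwise reject every $i\in U$ with $a_i\ge a$. Each step costs $O(|U|)$ and removes at least half of $U$. At the end the accepted set is $\mathcal R$, and its machines receive $w_i=Wv_i/V$. QED.

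This proves cases 1 and 3 of Theorem 1.1.

### 5.2 Non-divisible Jobs

**Proposition 5.2.** *Energy-minimal scheduling of non-divisible jobs is NP-hard, both for identical and for different speeds.*

*Proof.* Partition asks whether given positive integers of sum $2B$ have a subcollection of sum $B$. It is NP-complete [14]. Use the integers as jobs on two machines with $\mu_i=\gamma_i=1$, so that $E=2T$. Take either speeds $1,1$, or speeds $1,3$ and one further job of weight $2B$. In both cases $E\le2B$ holds exactly when the first machine has load $B$, and that load must consist of original jobs. QED.

#### 5.2.1 Systems with Identical Speed Machines

Take $v_i=1$, and put $p_j=0$ for $j>n$. If there are at least $2m+1$ jobs, some machine receives three of the largest $2m+1$. Hence

$$t_0:=\max(p_1,\ W/m,\ 3p_{2m+1})\le T^*.$$

The *thresholds* are $t_0$ and those numbers $3p_j$ and $3p_j/2$ that exceed $t_0$. There are at most $4m+1$ of them.

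Given a threshold $t$, call a job *short* if its weight is at most $t/3$, *long* if it exceeds $2t/3$, and *medium* otherwise. Form *bundles* as follows. Each long job is a bundle. The medium jobs are paired consecutively from the heaviest down, the last possibly remaining alone.

Let $A_k$ be the total weight of all short jobs and the $k$ heaviest bundles, adding empty bundles if necessary. Call $t$ *usable* if $A_m=W$. Guided by (4.1), define

$$G_t(L)=\tfrac43\Gamma L+a_mW-\sum_{k<m}(a_{k+1}-a_k)\min(kL,A_k).$$

> **Algorithm 1: Identical speeds**
>
> 1. Choose a usable threshold $t$ and a level $L\ge t$ that minimize $G_t(L)$.
> 2. For each $k$, give the $k$th heaviest bundle to machine $k$.
> 3. For $k=1,\dots,m$, add short jobs to machine $k$ until its load is at least $L$ or none remain.

**Theorem 5.3.** *For identical speeds and $\gamma_i\le\mu_i$, Algorithm 1 finds in $O(n+m^2\log m)$ time a schedule with*

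$$E\le E^*+\tfrac13\Gamma T^*\le\tfrac43E^*.$$

*Proof.* We first bound the output. A bundle weighs at most $4L/3$. A short job weighs at most $L/3$ and is added only to a load below $L$. So the makespan is at most $4L/3$.

The first $k$ machines either all reach load $L$ or take all the short jobs. Hence $W_k\ge\min(kL,A_k)$. For $k=m$ this shows that every job is assigned, and (4.1) gives $E\le G_t(L)$.

We next exhibit a good choice for step 1. Let $t$ now be the largest threshold not exceeding $T^*$. Replacing $t$ by $T^*$ changes the class of no job. So, apart from short jobs, each machine of the optimal schedule holds either one long job or at most two medium jobs.

Its first $k$ machines thus hold some number $h$ of long jobs and at most $2(k-h)$ medium jobs. These weigh no more than the same $h$ long jobs together with the first $k-h$ medium bundles. Therefore

$$W_k^*\le\min(kT^*,A_k).$$

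Taking $k=m$ shows that $t$ is usable, and (4.1) gives $G_t(T^*)\le E^*+\Gamma T^*/3$. The minimum in step 1 is no larger.

For the running time, only the $2m+1$ largest jobs need to be selected and sorted, since the rest are always short. Each $G_t$ is piecewise linear with breakpoints $A_k/k$. It can be constructed, and minimized by a sweep through these points, in $O(m\log m)$ time. Steps 2 and 3 take $O(n+m)$ time. QED.

#### 5.2.2 Systems with Different Speed Machines

Fix a trial makespan $L$ and put $C_i=v_iL$. Jobs are inserted from heaviest to lightest. While a job of weight $x$ is being inserted, call machine $i$

- *wide* if $C_i\ge2x$,
- *narrow* if $x\le C_i<2x$,
- *unavailable* if $C_i<x$.

A machine is *open* if it is wide with load below $C_i$, or narrow and empty.

> **Algorithm 2: Different speeds**
>
> For each job $x$, in non-increasing order of weight, perform rounds $k=1,\dots,m$:
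>
> 1. If machine $k$ is narrow and holds a job, exchange that job with a heaviest assigned job that weighs at most $C_k$ and is not on an earlier narrow machine. This may be the same job.
> 2. If one of the machines $1,\dots,k$ is open, put $x$ on it and pass to the next job.
>
> Report failure if round $m$ ends without placing $x$.

**Lemma 5.4.** *Let $\sigma$ be any schedule of makespan at most $L$. Then Algorithm 2 assigns every job, has makespan at most $3L/2$, and gives every prefix at least as much work as $\sigma$ does.*

*Proof.* As $x$ decreases, machines change type only in the order unavailable, narrow, wide. An exchange preserves the number of jobs on each machine, and does not increase the load of machine $k$'s partner. So a narrow machine holds at most one job, of weight at most $C_i$. A wide machine gains weight only when it is open, and then gains $x\le C_i/2$. This proves the makespan bound.

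We prove the other assertions by induction on the jobs. While inserting $x$, disregard all later jobs, in $\sigma$ as well. Call a prefix *saturated* if none of its machines is open, and each of its narrow machines $i$ holds a heaviest job among those that weigh at most $C_i$ and are not on an earlier narrow machine.

*A saturated prefix carries at least as much work as it does in $\sigma$.* Its unavailable machines are empty in $\sigma$, and each of its wide machines has load at least $C_i$. It remains to compare the narrow machines, each of which has at most one job in $\sigma$. Visit them in order. At each one, modify $\sigma$ by interchanging its job there, possibly none, with the job that the algorithm has there. The two assignments already agree on the earlier narrow machines, so the outgoing job is no heavier than the incoming one and fits in the vacated place. The total on the narrow machines of the prefix thus never falls, and it ends equal to the algorithm's total.

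*The job $x$ is placed.* Once a narrow machine has had its round, later rounds for $x$ leave its job alone. Also, $x$ is no heavier than any assigned job. So if round $k$ ends without placing $x$, the prefix $\{1,\dots,k\}$ is saturated. This is impossible for $k=m$, because $\sigma$ carries $x$ as well as all the earlier jobs.

*The prefix inequalities persist.* Suppose $x$ is placed in round $k$. A prefix of length at least $k$ gains $x$, and the exchanges only move weight within it or into it. Its inequality follows from the induction hypothesis.

Every shorter prefix was saturated before round $k$, and we check that it still is afterwards. An exchange in that round removes less than $x$ from the partner, since both weights lie in $[x,2x)$. If this opens an earlier machine, that machine is the only open one among $1,\dots,k$. It receives $x$, which more than restores its load. QED.

**Theorem 5.5.** *Suppose $\gamma_i\le\mu_i$ for all $i$. Let $0<\varepsilon\le1$ and $Q=\sum_iv_i/\min_iv_i$. A schedule with*

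$$E\le\tfrac32(1+\varepsilon)E^*$$

*can be found in $O(\varepsilon^{-1}(n+m^2)\log n\,\log 2Q)$ time.*

*Proof.* We have $W/\sum_iv_i\le T^*\le W/\min_iv_i$. Start $L$ at the lower bound, and multiply it repeatedly by $1+\varepsilon$ until it reaches or passes the upper bound. Run Algorithm 2 for each of these $O(\varepsilon^{-1}\log2Q)$ values, and keep the schedule of least energy.

One trial has $T^*\le L\le(1+\varepsilon)T^*$. For that trial, Lemma 5.4 and Corollary 4.2 give

$$E\le E^*+\big(\tfrac32(1+\varepsilon)-1\big)\Gamma T^*\le\tfrac32(1+\varepsilon)E^*.$$

For the running time, recall that $\{1,\dots,k-1\}$ is saturated after a placement in round $k$. The next job can therefore start at round $k$, unless some machine changes type. There are at most $2m$ changes of type, so a trial needs $O(n+m^2)$ rounds.

Store the assigned jobs, except those on narrow machines already passed, in a balanced search tree. In round $k$, only machine $k$ and its partner need to be tested for being open. Each round then costs $O(\log n)$, including the return of its job to the tree at a restart. QED.

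Taking $\varepsilon=1/20$ gives the ratio $1.575$. Together with Proposition 5.2 and Theorem 5.3, this completes the proof of Theorem 1.1.

## 6 The Original Statements: Necessary Corrections

The examples in this section are not part of the proof. They justify the corrections announced in the Introduction.

**The machine order.** Corollary 4.12 of [1] takes the working set to be a prefix of an order that begins with the machine minimizing $(\mu_i-\gamma_i+\Gamma)/v_i$. Consider two machines with $(v,\mu,\gamma)=(1,1,1)$ and one with $(4,5,0)$. That order begins with the fast machine, and its prefixes use $7/4$, $7/5$ and $7/6$ units of energy per unit of work. The two slow machines alone use $1$.

**The approximation algorithms.** Both algorithms of [1] are designed to use only machines that work in the divisible optimum. Take nine unit jobs and nine unit-speed machines, eight with $(\mu,\gamma)=(1,1)$ and one with $(2,0)$. The divisible optimum uses the first eight machines. Any non-divisible schedule confined to them costs at least $16$, whereas one job per machine costs $10$. The ratio $1.6$ exceeds both $4/3$ and $1+\sqrt3/3$.

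**The ideal energy.** Theorems 5.4 and 5.8 of [1] compare with an ideal schedule in which $r_o$ working machines finish together. They assert ratios of at most $4/3-1/(3r_o)$ and $2r_o/(r_o+1)$ respectively.

For the first bound, delete the ninth machine from the previous example. The ideal energy is $9$, but every schedule costs at least $16$.

For the second, take four jobs of weight $4$, one machine of speed $4$ and twelve of speed $1$, all with $\mu=\gamma=1$. The ideal makespan is $1$, and the ideal energy is $13$ (or $26$ by the formula in the proof of that theorem). Every schedule has makespan at least $4$ and costs at least $52$.

Neither bound can thus be met by any algorithm. The ratios must be measured against the minimum energy, as in Theorem 1.1.

## References

[1] P. Agrawal and S. Rao. Energy-efficient scheduling: classification, bounds, and algorithms. arXiv:1609.06430, 2016. Statement numbers refer to this version.

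[2] R. L. Graham. Bounds on multiprocessing timing anomalies. *SIAM J. Appl. Math.* 17 (1969), 416–429.

[3] T. Gonzalez, O. H. Ibarra and S. Sahni. Bounds for LPT schedules on uniform processors. *SIAM J. Comput.* 6 (1977), 155–166.

[4] A. Kovács. New approximation bounds for LPT scheduling. *Algorithmica* 57 (2010), 413–433.

[5] M. H. Dupty, P. Agrawal and S. Rao. Scheduling under power and energy constraints. arXiv:1609.07354, 2016.

[6] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13 (1967), 492–498.

[7] P. Hansen, M. V. Poggi de Aragão and C. C. Ribeiro. Hyperbolic 0–1 programming and query optimization in information retrieval. *Math. Programming* 52 (1991), 255–263.

[8] D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. *SIAM J. Comput.* 17 (1988), 539–551.

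[9] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Math. Programming* 62 (1993), 461–474.

[10] K. Lee, J. Y.-T. Leung, Z. Jia, W. Li, M. L. Pinedo and B. M. T. Lin. Fast approximation algorithms for bi-criteria scheduling with machine assignment costs. *European J. Oper. Res.* 238 (2014), 54–64.

[11] A. V. Kononov, M. Y. Kovalyov and B. M. T. Lin. Minimizing machine assignment costs over Δ-approximate solutions of the scheduling problem $P\|C_{\max}$. *Theoret. Comput. Sci.* 793 (2019), 70–78.

[12] W. Li. Approximation algorithms for identical parallel machine scheduling with assignment costs. arXiv:2610.33666, 2026.

[13] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan. Time bounds for selection. *J. Comput. System Sci.* 7 (1973), 448–461.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972, 85–103.
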